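# A Short Proof of Global Convergence for the Combined Algorithms CGN and CGQN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms CGN and CGQN of Taheri, Mammadov and Seifollahi combine the anti-gradient with a Newton or Quasi-Newton direction. Their global convergence theorem assumes that the gradient is uniformly continuous on the initial level set. It asserts that a stationary point is reached, or the function values tend to $-\infty$, or the gradients tend to zero. We give a short, self-contained proof, in which one inequality covers every type of iteration. We also reprove their superlinear convergence criterion without Lipschitz continuity of the Hessian. One hypothesis of that criterion turns out to hold only in a degenerate case when the acceptance parameter is a positive constant, and we modify the acceptance test accordingly.

**Keywords:** Unconstrained optimization; Wolfe-Powell rule; Newton method; Quasi-Newton method; Global convergence; Superlinear convergence

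**AMS Subject Classifications:** 90C53; 49M15; 65K05

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is differentiable with gradient $g$. When $f$ is twice differentiable, $H$ denotes its Hessian.

A Newton-type method for (1) can be made globally convergent by mixing its direction with the anti-gradient. Shi did this for nonlinear equations [6] and for minimization [7]. Di Serafino et al. [3] refined the construction by scaling the gradient component. More recently, Phat and Tran [5] studied a framework that switches between the two directions. In [3, 5, 7] the line search is made along the direction in which the iterate moves, so the classical theory of descent methods [4, 8, 10] is available.

Taheri, Mammadov and Seifollahi [9] introduced a combination of another kind. The line search is made along the anti-gradient alone, and the resulting step is then averaged with a full Newton or Quasi-Newton step. The step actually taken need not satisfy either Wolfe-Powell condition. Their main result [9, Theorem 4.1] is that global convergence holds nevertheless, provided $g$ is uniformly continuous on the initial level set.

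The proof in [9] is the only one known to us. It separates two versions of the algorithm and quotes the classical convergence theorem for one of them. For the other, it distinguishes finitely many from infinitely many averaged steps. The latter case is settled by contradiction along subsequences, in two subcases depending on whether the Newton-type directions tend to zero.

In this paper we replace that analysis by one observation: *an accepted averaged step is at least a fixed fraction of the line search step in length*. This is inequality (8) below. It bounds the decrease of $f$ from below in terms of the line search step at every iteration, and the theorem follows directly. No subsequence is extracted and no convergence theorem is quoted.

The other ingredients are known. The lower bound on a step that follows from the curvature condition and uniform continuity is the classical argument of Wolfe [10]; see also [4, Section 14.2] and [8]. The fact that the two parts of the averaged step have a nonnegative inner product is already used in [9, (22)]. Christianson [1] discusses the related principle that the two Wolfe conditions need not be met by the same step.

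Section 2 recalls the line search rule, and Section 3 describes the algorithms. The main theorem is proved in Section 4. Section 5 treats the rate of convergence and is not needed for the main theorem. Section 6 concludes.

## 2. Preliminaries

The norm is Euclidean, and we write $f_k=f(x_k)$ and $g_k=g(x_k)$. Fix $\rho\in(0,1/2)$ and $\sigma\in(\rho,1)$. A *Wolfe-Powell step* from $x_k$ along a descent direction $v$ is a vector $p_k=\alpha_kv$, with $\alpha_k>0$, such that

$$f(x_k+p_k)\le f_k+\rho\, g_k^Tp_k, \tag{2}$$

$$g(x_k+p_k)^Tp_k\ge\sigma\, g_k^Tp_k. \tag{3}$$

As in [9], we consider runs in which each line search returns such a step.

## 3. The Algorithms

The following scheme is Algorithm 2 of [9] in condensed notation. The stopping tolerance is zero, as in the convergence analysis there. The matrix $B_k$ is $H(x_k)$ in Algorithm CGN and the BFGS approximation in Algorithm CGQN. The update formula will play no role.

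**Algorithm 1: Algorithms CGN and CGQN**

*Initialization.* Choose $x_0\in\mathbb R^n$, $\delta\in(0,1)$, $\vartheta>1$ and $\eta,\omega,L>0$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Try to compute $d_k=-B_k^{-1}g_k$. If this fails, or if $g_k^Td_k>0$, find a Wolfe-Powell step $p_k$ along $-g_k$, put $s_k=p_k$ and go to Step 5.

*Step 3.* Let $\Delta_0=\|g_0\|$ and $\Delta_k=|f_k-f_{k-1}|$ for $k>0$. Take for $\xi_k$ the first of the numbers $(1+\eta\vartheta^j\Delta_k)^{-1}$, $j=0,1,\dots$, for which $v_k=-(1-\xi_k)g_k+\xi_kd_k$ satisfies $-g_k^Tv_k\ge\delta\|g_k\|\|v_k\|$.

*Step 4.* Use either of the following rules (Steps 9.1 and 9.2 of [9]).

(a) Find a Wolfe-Powell step $p_k$ along $-g_k$ and form $\bar s_k=(1-\xi_k)p_k+\xi_kd_k$. If

$$f(x_k+\bar s_k)\le f_k-\omega\|\bar s_k\| \tag{4}$$

and

$$\|p_k\|\le L\|d_k\|, \tag{5}$$

then *accept* $\bar s_k$, that is, put $s_k=\bar s_k$. Otherwise put $s_k=p_k$.

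(b) Find a Wolfe-Powell step $p_k$ along $v_k$ and put $s_k=p_k$.

*Step 5.* Put $x_{k+1}=x_k+s_k$, increase $k$ by one and return to Step 1.

The positivity of $\omega$ and $L$ is implicit in [9]. That of $\omega$ is used to obtain [9, (21)], and the experiments there take $\omega=10^{-10}$ and $L=10^{10}$.

Each iteration strictly decreases $f$, by (7) below, so $\Delta_k>0$. The trial weights in Step 3 therefore tend to zero, and that step terminates because $\delta<1$.

Every iteration produces exactly one Wolfe-Powell step $p_k\ne0$, whether or not the iterate moves by it. Since $p_k$ is a positive multiple of $-g_k$ or of $v_k$,

$$-g_k^Tp_k\ge\delta\|g_k\|\|p_k\|. \tag{6}$$

## 4. Global Convergence

The following is Theorem 4.1 of [9].

**Theorem 4.1:** *Let $\{x_k\}$ be generated by Algorithm 1, and let $g$ be uniformly continuous on $\Omega=\{x: f(x)\le f(x_0)\}$. Then $g_k=0$ for some $k$, or $f_k\to-\infty$, or $g_k\to0$.*

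**Proof:** Suppose that $g_k\neq0$ for all $k$. We claim that every iteration satisfies

$$f_k-f_{k+1}\ \ge\ \min\Big\{\rho\delta\|g_k\|,\ \frac{\omega}{1+L}\Big\}\,\|p_k\|. \tag{7}$$

If $s_k=p_k$, this follows from (2) and (6). Otherwise $s_k=(1-\xi_k)p_k+\xi_kd_k$ was accepted. Since $p_k^Td_k\ge0$ by Step 2, neither summand is longer than $s_k$. Hence, by (5),

$$\|p_k\|\le(1-\xi_k)\|p_k\|+L\xi_k\|d_k\|\le(1+L)\|s_k\|, \tag{8}$$

and (4) gives (7). In particular $\{f_k\}$ decreases. So $x_k\in\Omega$, and $x_k+p_k\in\Omega$ by (2).

Next, the Cauchy-Schwarz inequality, (3) and (6) give

$$\|g(x_k+p_k)-g_k\|\ \ge\ \frac{(g(x_k+p_k)-g_k)^Tp_k}{\|p_k\|}\ \ge\ (1-\sigma)\delta\|g_k\|. \tag{9}$$

Given $\varepsilon>0$, choose $r>0$ such that $\|g(x)-g(y)\|<(1-\sigma)\delta\varepsilon$ for all $x,y\in\Omega$ with $\|x-y\|<r$. Whenever $\|g_k\|\ge\varepsilon$, (9) forces $\|p_k\|\ge r$, and by (7) the value of $f$ drops by at least the constant $r\min\{\rho\delta\varepsilon,\ \omega/(1+L)\}>0$. Unless $f_k\to-\infty$, this happens only finitely often for each $\varepsilon$, that is, $g_k\to0$. $\square$

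**Remark 4.2:** The proof does not use the formulas for $d_k$ and $\xi_k$. It applies to any directions with $g_k^Td_k\le0$ and any weights in $[0,1]$, as long as (6) holds. It is also quantitative. If $f\ge f_{\rm low}$ on $\Omega$, the number of iterations with $\|g_k\|\ge\varepsilon$ is at most

$$\frac{f_0-f_{\rm low}}{r\min\{\rho\delta\varepsilon,\ \omega/(1+L)\}}.$$

If in addition $g$ is Lipschitz on $\Omega$ with constant $\gamma>0$, we may take $r=(1-\sigma)\delta\varepsilon/\gamma$, and the bound is $O(\varepsilon^{-2})$ as $\varepsilon\to0$.

## 5. Superlinear Convergence

The results on the rate of convergence use the following assumption.

**(AS)** The function $f$ is twice continuously differentiable, and the algorithm generates an infinite sequence $x_k\to x^*$, where $g(x^*)=0$ and $H_*=H(x^*)$ is positive definite.

Put $e_k=x_k-x^*$. Then $e_k\ne0$ because $g_k\neq0$, and $s_k\ne0$ by (7). Superlinear convergence means that $e_{k+1}=o(\|e_k\|)$.

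The next theorem contains Theorems 5.1 and 5.2 of [9], which also assume that $H$ is Lipschitz near $x^*$. The second half of the proof is the argument of Dennis and Moré [2].

**Theorem 5.1:** *Let (AS) hold and let $\{B_k\}$ be bounded. Suppose that, for all large $k$, Step 4(a) is used, $s_k=\bar s_k$, and*

$$-g_k^Td_k\ge\delta\|g_k\|\|d_k\|. \tag{10}$$

*Then the convergence is superlinear if and only if*

$$(B_k-H_*)s_k=o(\|s_k\|). \tag{11}$$

*For Algorithm CGN, both (11) and the boundedness of $\{B_k\}$ are automatic.*

**Proof:** For large $k$, (10) shows that any vector $v=-(1-\xi)g_k+\xi d_k$ with $\xi\in[0,1]$ satisfies

$$-g_k^Tv\ge\delta\|g_k\|\big((1-\xi)\|g_k\|+\xi\|d_k\|\big)\ge\delta\|g_k\|\|v\|.$$

Thus Step 3 ends with $j=0$, and $\xi_k\to1$ because $\Delta_k\to0$. Whenever (5) holds,

$$\|\bar s_k-d_k\|=(1-\xi_k)\|p_k-d_k\|\le(1-\xi_k)(1+L)\|d_k\|. \tag{12}$$

If (5) fails, then $p_k=s_k=\bar s_k$, which forces $s_k=d_k$ since $\xi_k>0$. So $s_k-d_k$ is $o(\|d_k\|)$, and hence also $o(\|s_k\|)$.

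As $\{B_k\}$ is bounded, $B_ks_k=-g_k+o(\|s_k\|)$. As $H$ is continuous, $H_*s_k=g_{k+1}-g_k+o(\|s_k\|)$. Subtracting, we obtain

$$(B_k-H_*)s_k=-g_{k+1}+o(\|s_k\|).$$

Now $g_{k+1}=H_*e_{k+1}+o(\|e_{k+1}\|)$ with $H_*$ invertible, so (11) is equivalent to $e_{k+1}=o(\|s_k\|)$. This is equivalent to $e_{k+1}=o(\|e_k\|)$, because $\big|\|s_k\|-\|e_k\|\big|\le\|e_{k+1}\|$. The last assertion follows from $H(x_k)\to H_*$. $\square$

The hypothesis $s_k=\bar s_k$, taken over from [9], is very restrictive.

**Proposition 5.2:** *Under (AS), Algorithm 1 with a fixed $\omega>0$ accepts $\bar s_k$ only finitely often.*

**Proof:** By the mean value theorem, $f_k-f_{k+1}=-g(z_k)^Ts_k$ for some $z_k$ between $x_k$ and $x_{k+1}$. Since $g(z_k)\to0$, we have $f_k-f_{k+1}<\omega\|s_k\|$ for large $k$. An accepted step would contradict this, by (4). $\square$

For fixed $\omega>0$, the hypotheses of Theorem 5.1 can therefore hold only in the degenerate case where $p_k=d_k$ for all large $k$. The same applies to Theorems 5.1 and 5.2 of [9]. A remedy is to let the threshold vanish with the gradient, in the manner of the forcing functions of [4].

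**Theorem 5.3:** *Replace $\omega$ in (4) by $\omega_k=\min\{\omega,\|g_k\|^2\}$.*

*(i) Theorems 4.1 and 5.1 remain valid for the modified algorithm.*

*(ii) Let the modified Algorithm CGN use rule (a) in Step 4, with $d_k$ computed whenever $H(x_k)$ is nonsingular. Suppose that (AS) holds, $\delta<1/\kappa$ and $L>2\kappa$, where $\kappa$ is the spectral condition number of $H_*$. Then $\bar s_k$ is accepted for all large $k$, and the convergence is superlinear.*

**Proof:** (i) Inequality (7) holds with $\omega_k$ in place of $\omega$, and $\omega_k\ge\min\{\omega,\varepsilon^2\}$ whenever $\|g_k\|\ge\varepsilon$. The proof of Theorem 4.1 needs no other change. The proof of Theorem 5.1 does not involve $\omega$.

(ii) Let $m$ and $M$ be the least and greatest eigenvalues of $H_*$, so that $\kappa=M/m$. Since $H(x_k)\to H_*$, the direction $d_k$ exists for large $k$ and tends to zero. From $g_k=-H(x_k)d_k$ we get

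$$\|g_k\|\le(M+o(1))\|d_k\|,\qquad -g_k^Td_k\ge(m-o(1))\|d_k\|^2.$$

As $\delta<1/\kappa$, (10) holds for large $k$. Hence Step 4(a) is reached, and $\xi_k\to1$ as before.

Suppose that (5) fails for infinitely many $k$. Along these indices $p_k=s_k\to0$, and Taylor's formula gives

$$0>f_{k+1}-f_k\ge-\|g_k\|\|p_k\|+(m/2-o(1))\|p_k\|^2.$$

Thus $\|p_k\|\le(2\kappa+o(1))\|d_k\|$, which contradicts the failure of (5) because $L>2\kappa$.

So (5) holds for large $k$, and (12) yields $\bar s_k=d_k+o(\|d_k\|)$. By Taylor's formula again,

$$f_k-f(x_k+\bar s_k)=\tfrac12d_k^TH_*d_k+o(\|d_k\|^2)\ge(m/2-o(1))\|d_k\|^2,$$

whereas $\omega_k\|\bar s_k\|=O(\|d_k\|^3)$. The modified test (4) therefore also holds for large $k$. Hence $\bar s_k$ is accepted, and Theorem 5.1 applies by (i). $\square$

## 6. Conclusion

We have proved the global convergence theorem of [9], under its original hypotheses, from the two estimates (7) and (9). The averaged step costs only the one-line inequality (8) beyond the classical argument for the Wolfe-Powell rule. The superlinear convergence criterion of [9] also has a short proof, but it applies only to degenerate runs when $\omega>0$ is fixed. The threshold $\min\{\omega,\|g_k\|^2\}$ preserves global convergence and, under the conditions of Theorem 5.3(ii), gives Algorithm CGN a superlinear rate.

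## References

[1] B. Christianson, *Global convergence using de-linked Goldstein or Wolfe linesearch conditions*, Advanced Modeling and Optimization 11(1), (2009).

[2] J.E. Dennis and J.J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Mathematics of Computation 28, (1974), pp. 549-560.

[3] D. di Serafino, G. Toraldo, and M. Viola, *Using gradient directions to get global convergence of Newton-type methods*, arXiv:2004.00968, (2020).

[4] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[5] V.T. Phat and T. Tran, *New globalized Newton-type methods for nonconvex optimization problems*, arXiv:2607.23433, (2026).

[6] Y. Shi, *A globalization procedure for solving nonlinear systems of equations*, Numerical Algorithms 12, (1996), pp. 273-286.

[7] Y. Shi, *Globally convergent algorithms for unconstrained optimization*, Computational Optimization and Applications 16, (2000), pp. 295-308.

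[8] W. Sun and Y.X. Yuan, *Optimization Theory and Methods: Nonlinear Programming*, Springer, 2006.

[9] S. Taheri, M. Mammadov, and S. Seifollahi, *Globally convergent algorithms for solving unconstrained optimization problems*, Optimization, (2013), doi:10.1080/02331934.2012.745529.

[10] P. Wolfe, *Convergence conditions for ascent methods*, SIAM Review 11, (1969), pp. 226-235.
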